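# Private Federated Selective-Risk Certification for Every Finite Gate Family: Near-Optimal Width and the Price of Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective-risk certificate is useful only if its confidence bounds are narrow enough to accept something. We determine how narrow they can be under federated privacy, for every finite family of acceptance gates on a finite alphabet. There are $K$ clients with arbitrary laws and $n$ records each. The public transcript is $(\varepsilon,\delta)$-differentially private in each record, with $\varepsilon\le1$ and $\delta>0$ polynomially small. Up to polylogarithmic factors, including in the family and alphabet sizes, the minimax simultaneous width is the sampling error plus an explicit quantity $\Lambda$. It splits each gate into a factorized part, whose Gaussian noise averages across clients, and a residual, whose error does not. The lower bound holds against fully interactive protocols. For gates with common top and bottom bins, $\Lambda$ also gives the smallest certifiable margin once it exceeds an explicit noise level. For linear combinations of a fixed number of scores and $\varepsilon n\ge1$, we obtain the worst-case rate, which has two regimes. For parity gates under strong privacy, heterogeneity raises the required number of clients from $n$ to $\exp(n^{\Omega(1)})$.

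## 1 Introduction

A retrieval-augmented language model can limit unsupported answers by passing its outputs through an acceptance gate. A selective-risk certificate then bounds the expected loss of the accepted outputs. Akter, Shihab, and Sharma (2026) built such a certificate, Fed-SRC, for heterogeneous clients that publish Gaussian-perturbed histograms of one score. Their bounds hold simultaneously over thresholds and time.

Two of their findings motivate this paper. First, the certificate often abstains under privacy, and a validity proof cannot say whether another protocol would do better. Second, the score that certifies changes with the dataset. An operator will therefore want to register many gates, including combinations of scores. What is the best width that any private federated protocol can give for a registered family, and when is abstention unavoidable?

Neither standard privacy model answers this. A client with many records can run nonlinear private algorithms that are unavailable in the local model. Those algorithms are biased, however, and biases need not average out across clients. An answer must say which part of a family benefits from more clients and which part benefits only from larger clients.

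**Contributions.** We answer the width question for every finite family on a finite alphabet, all $K$ and $n$, all $\varepsilon\le1$, and polynomially small $\delta>0$. The upper and lower bounds match up to polylogarithmic factors (Theorem 3). The result extends to declared mixture weights and to monitoring on a doubling schedule (Proposition 5). For gates with common top and bottom bins, and above an explicit noise level, the same quantity determines when every valid certificate must abstain on some population (Theorem 4).

We then evaluate the formula. With many clients and $\varepsilon n\ge1$, linear combinations of $d$ scores have worst-case privacy cost $(\varepsilon^2n^2K)^{-1/(d+1)}$, so two scores already lose the $K^{-1/2}$ rate (Corollary 6). Heterogeneity costs nothing in the validity proof of Fed-SRC, but for some families it costs exponentially many clients (Corollary 7).

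The hard instances come from the audit design of Akter et al., in which each client resamples a small frozen support. Because these supports are arbitrary, we can perturb their law in an exactly linear way. A nonlinear client algorithm then has no higher-order signal to use.

## 2 Closest Work

Optimal error for a given workload of linear queries has been studied in the central and local models. Nikolov, Talwar, and Zhang (2013) and Nikolov (2015) characterize central mean squared error at every database size, up to polylogarithmic factors. Their mechanisms also combine a Gaussian part with a nonlinear part. Edmonds, Nikolov, and Ullman (2020) approximately characterize non-interactive local privacy by a factorization norm. Interactive local privacy is polynomially equivalent to statistical queries (Kasiviswanathan et al., 2011).

Federated minimax results concern particular models, such as nonparametric regression (Cai et al., 2024), contaminated means (Ng et al., 2026), and convex learning. In the last, heterogeneity does not worsen the optimal error (Gao et al., 2024). Cheu and Yan (2023) separate non-interactive multi-server privacy from central privacy. We know of no earlier characterization for arbitrary families when both $K>1$ and $n>1$.

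We use the relative-error mechanism of Ghazi et al. (2025) as a black box. Our rounds are a form of boosting for queries (Dwork et al., 2010). The lower bound uses the Hellinger inequality of Jayram (2009), as did Braverman et al. (2016), and a resampling argument like that of Bun et al. (2015). Extracting a linear mechanism from an arbitrary one is in the spirit of Bhaskara et al. (2012). Our neighborhoods resemble the Hellinger and total-variation split of Canonne et al. (2019). What is new is the formula, the protocol that attains it, and the linear perturbation that proves it necessary.

## 3 Problem Setup

### 3.1 A gate family is a set of linear queries

Write $Pf=\sum_xP(x)f(x)$, also for signed $P$ and vector-valued $f$. A gate $A$ maps a binned score vector $u$ to $\{0,1\}$. Given a binary loss $\ell$ and a target $r_\star$, its acceptance and contrast are
$$a_A=\mathbb E A(u),\qquad d_A=\mathbb E[A(u)(\ell-r_\star)].$$
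When $a_A>0$, the selective risk is at most $r_\star$ exactly when $d_A\le0$.

Both quantities are means. We therefore work with any family $\mathcal F$ of $J$ real functions on a finite alphabet $\mathcal X$, closed under negation. A gate family is identified with its gates and their negatives. Let $\operatorname{osc}f=\max f-\min f$ and $D=\max_f\operatorname{osc}f$, and assume $D>0$.

### 3.2 Federated calibration with arbitrary client laws

Client $k$ holds $n$ independent records from an unknown law $P_k$, independently of other clients. The target is $Q^\star=K^{-1}\sum_kP_k$. Other weights are treated in Proposition 5.

A protocol is a finite sequence of public messages. The next speaker is determined by public randomness and earlier messages. A speaker may also use its own records and coins, and may speak many times. The protocol is *private* if the whole transcript is $(\varepsilon,\delta)$-DP under replacement of any one record. There is no secure aggregation. Throughout, $0<\varepsilon\le1$ and
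$$b=\varepsilon n,\qquad s=\max\{b,1\},\qquad N=2nK/\varepsilon .$$

### 3.3 Desired guarantee

Fix $0<\alpha\le1/3$. A protocol has *half-width* $W$ if it outputs intervals $I_f$ such that, for all client laws,
$$\Pr\bigl[\forall f\in\mathcal F:\ Q^\star f\in I_f\ \text{ and }\ |I_f|\le2W\bigr]\ge1-\alpha .$$
Let $W^\star$ be the infimum of $W$ over private protocols.

The letters $c,C$ denote positive absolute constants. The letter $L$ denotes a fixed polynomial in $\log(J|\mathcal X|N/(\delta\alpha))$. All three may change between occurrences.

## 4 Fed-FR: Factorized Releases with Local Residuals

### 4.1 The complexity of a family

A *feature map* sends $\mathcal X$ into the unit ball of a Hilbert space, which we may take to be finite dimensional. For functions $G=(g_f)_f$, the factorization norm is
$$\gamma_2(G)=\min\Bigl\{\max_f\|v_f\|:\ g_f=\langle v_f,\Phi\rangle\text{ for one feature map }\Phi\Bigr\}.$$
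If every client publishes a Gaussian-perturbed mean of $\Phi$, the server learns the empirical means of $G$ to within about $\gamma_2(G)/(b\sqrt K)$.

For a law $P$, define
$$\|h\|_{P,s}=\sqrt{Ph^2/s}+\|h\|_\infty/s,$$
$$\mathcal N_s(P)=\{\text{laws }Q:\ (Q-P)h\le\|h\|_{P,s}\text{ for all }h\}.$$
These laws move no mean by more than its Bernstein deviation at sample size $s$. Put $\omega_P(\varphi)=\max_{Q\in\mathcal N_s(P)}(Q-P)\varphi\ge0$, and define
$$\Lambda(P)=\inf_G\Bigl\{\frac{\gamma_2(G)}{b\sqrt K}+\max_{f\in\mathcal F}\omega_P(f-g_f)\Bigr\},\qquad\Lambda=\sup_P\Lambda(P).\tag{1}$$
Each $\Lambda(P)$ is the value of a convex program, and only its first term improves with $K$. Finally, let
$$\Psi=\frac D{\sqrt{nK}}+\Lambda .$$

### 4.2 A decomposition and a residual release

The best $G$ in (1) depends on a law that the server does not know. The first lemma removes this dependence on average over functions.

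**Lemma 1 (Law-free decomposition).** Let $\lambda>\Lambda$ and $\varnothing\ne\mathcal F'\subseteq\mathcal F$. There are constants $c_f$ and functions $g_f,h_f,e_f$, for $f\in\mathcal F'$, such that
$$f=c_f+g_f+h_f-e_f,\quad e_f\ge0,\quad\gamma_2(G)\le\lambda b\sqrt K,\quad\|h_f\|_\infty\le\lambda s,\tag{2}$$
$$\frac1{|\mathcal F'|}\sum_{f\in\mathcal F'}\Bigl(e_f(x)+\frac{h_f(x)^2}{\lambda s}\Bigr)\le2\lambda\quad\text{for every }x.\tag{3}$$

**Lemma 2 (Residual release).** Consider at most $J$ functions with $|h|\le B$, and a client with empirical law $\widehat P$. Let $T=\lceil\log_2J\rceil+1$ and $0<\delta\le1/2$. An $(\varepsilon/2T,\delta/2T)$-DP release gives numbers $u_h$ such that, with probability at least $1-\alpha/(4KT)$,
$$0\le u_h-\widehat Ph\le L\bigl(\widehat Ph^2/B+B/s\bigr)\quad\text{for all }h.$$

### 4.3 Retiring functions with short intervals

Since $e_f\ge0$, an upper bound on the mean of $c_f+g_f+h_f$ also bounds the mean of $f$. The same step for $-f$ gives a lower bound. Some of these intervals may be long, but the server can see which ones.

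**Protocol summary.** Set $\lambda=\Psi$ and $\mathcal F'=\mathcal F$.

1. The server applies Lemma 1 to $\mathcal F'$ and factors $g_f=\langle v_f,\Phi\rangle$.
2. Each client publishes its mean of $\Phi$ through the $(\varepsilon/2T,\delta/2T)$ Gaussian mechanism. It also publishes the bounds of Lemma 2 for the $h_f$, with $B=\lambda s$.
3. The server forms $U_f$ by adding $c_f$, a Gaussian upper confidence bound for the pooled empirical mean of $g_f$, and the average residual bound.
4. It stores $[-U_{-f},U_f]$ for the shorter half of the pairs $\{f,-f\}$, rounded up. It removes those pairs and repeats until $\mathcal F'$ is empty.
5. It widens each stored interval by $D\sqrt{\log(4J/\alpha)/(2nK)}$ on both sides.

## 5 Guarantees

**Theorem 3 (Minimax width of every family).** Let $\mathcal F$ be any finite family on a finite alphabet, and let $K,n\ge1$ and $0<\varepsilon\le1$.

(a) If $0<\delta\le1/2$, Fed-FR is private, uses at most $T$ rounds, and has half-width at most $L\Psi$.

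(b) If $0\le\delta\le N^{-C}$, every private protocol has half-width at least $c\Psi/\log^{5/2}N$.

The logarithmic loss in (b) does not depend on $J$, $|\mathcal X|$, or the amount of interaction.

Certifying a single gate could be easier than bounding all of them. To address this, call a protocol *valid* if, for all client laws, it outputs a gate with $d_A>0$ or $a_A<a_{\min}$ with probability at most $\alpha$. It *resolves margin* $\Delta$ if it outputs a gate with probability at least $2/3$ whenever some gate has $d_A\le-\Delta$ and $a_A\ge a_{\min}+\Delta$. All means here are under $Q^\star$.

**Theorem 4 (Unavoidable abstention).** Consider a finite gate family on a finite score alphabet. Suppose that every gate accepts a common top bin and rejects a common bottom bin. Let $r_\star\in(0,1)$, $0<a_{\min}\le1/4$, $\alpha\le1/10$, and $0<\delta\le N^{-C}$. Some valid private protocol resolves margin $L\Psi$. If
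$$\Lambda\ge C_r\log^2N\,\sqrt{\log(2J)/(sK)},\tag{4}$$
then no valid private protocol resolves margin $c_r\Lambda/\log^2N$. Here $c_r,C_r>0$ depend only on $r_\star$.

For constant $\varepsilon$, condition (4) says only that the privacy cost exceeds the sampling error by logarithmic factors.

**Proposition 5 (Declared weights and monitoring).** Let $Q^\star=\sum_kw_kP_k$ for declared mixture weights $w$. Let $K_j$ count the clients with $2^{-j-1}<w_k\le2^{-j}$, and put
$$\Psi_w=\max_{j:K_j>0}2^{-j}K_j\,\Psi(K_j),$$
where $\Psi(K_j)$ is $\Psi$ for $K_j$ clients. The width bounds of Theorem 3 hold with $\Psi_w$ in place of $\Psi$. If all clients receive records at a common rate and $0<\delta\le1/2$, one private protocol attains the upper bound simultaneously for all $n$, and hence at any stopping time.

All proofs appear in the appendices.

## 6 Results for Specific Gate Families

### 6.1 Combining scores has a polynomial cost

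**Corollary 6 (Linear combinations of $d$ scores).** Fix $d\ge1$, let $b\ge1$, and define
$$\Gamma_d=\begin{cases}b^{-1/2}(bK)^{-1/(2d)},&K\le b^{d-1},\\[2pt](b^2K)^{-1/(d+1)},&K\ge b^{d-1}.\end{cases}$$
Every finite family of gates $\mathbf 1\{\langle\nu,u\rangle\ge t\}$ on a finite subset of $\mathbb R^d$ has $\Lambda\le C_dL\,\Gamma_d$. Some such family has $\Lambda\ge c_d\Gamma_d$. That family has nonnegative weights $\nu$, top and bottom bins, and $O_d((bK)^{C_d})$ gates and score vectors.

For polynomially small $\delta>0$, the worst-case half-width is therefore $(nK)^{-1/2}+\Gamma_d$ up to polylogarithmic factors. At $K=1$, the exponent agrees with central halfspace counting (Muthukrishnan and Nikolov, 2012). For $d\ge2$, additional clients help slowly at first and faster beyond $K=b^{d-1}$, but never at the parametric rate.

### 6.2 Heterogeneity can have an exponential cost

**Corollary 7 (Price of heterogeneity).** Let the gates be the $2^p-1$ parity checks on $\{\pm1\}^p$, and let $b\ge1$.

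(a) If $K\le(2^p-1)/b$ and $\delta\le N^{-C}$, then $W^\star\ge c\,b^{-1/2}/\log^{5/2}N$.

(b) If all clients are promised to share one law and $K\ge n$, an $(\varepsilon,0)$-private protocol has half-width $C(\sqrt{p'/n}+p'/b)$, where $p'=p+\log(n/\alpha)$.

For example, fix $\alpha$ and take $\varepsilon=n^{-1/2}$ and $p=\lceil n^{1/100}\rceil$, with $n$ large. Then $n$ clients with a common law reach half-width $n^{-0.48}$. With arbitrary laws, no number of clients up to $2^{p/2}$ reaches even $n^{-0.28}$.

## 7 Discussion and Conclusion

Up to polylogarithmic factors, two operations suffice for optimal simultaneous bounds. Clients release Gaussian linear statistics, which average, and they privately bound their own residuals. Logarithmically many rounds combine the two. Further interaction or client-side computation cannot improve the worst-case width by more than those factors.

Heterogeneity is central to the proof. When clients share a law, pairs of records can reveal structure that is very hard to detect from single records (Feldman and Ghazi, 2017). Arbitrary client laws let the adversary remove that structure. Characterizing every family under a common law remains open, and Corollary 7 shows that the answer differs.

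## Limitations

The results are worst case over client laws, and a particular population may be easier. The polylogarithmic factors may be large at realistic sample sizes, and we report no experiments. The upper bound loses powers of $\log|\mathcal X|$, which matters for very high-dimensional score vectors. The protocol works with tables of size $J|\mathcal X|$ and needs clients to stay available for $T$ rounds.

We do not determine the smallest certifiable margin when (4) fails. We also do not treat $\varepsilon>1$, upper bounds under pure privacy for general families, adaptive recruitment, or within-client drift.

## Ethical Considerations

Privacy here protects one record, not a person or source that contributes many. A certificate for the mixture gives no guarantee to an individual client or subgroup.

## References

- Akter, Shihab, and Sharma. 2026. Private anytime selective-risk certification for federated retrieval-augmented generation: Guarantees and empirical limits. arXiv:2608.07913.
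- Bhaskara, Dadush, Krishnaswamy, and Talwar. 2012. Unconditional differentially private mechanisms for linear queries. *STOC*.
- Braverman, Garg, Ma, Nguyen, and Woodruff. 2016. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
- Bun, Nissim, Stemmer, and Vadhan. 2015. Differentially private release and learning of threshold functions. *FOCS*.
- Cai, Chakraborty, and Vuursteen. 2024. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755.
- Canonne, Kamath, McMillan, Smith, and Ullman. 2019. The structure of optimal private tests for simple hypotheses. *STOC*.
- Chazelle. 1993. Cutting hyperplanes for divide-and-conquer. *Discrete & Computational Geometry* 9.
- Cheu and Yan. 2023. Necessary conditions in multi-server differential privacy. *ITCS*.
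- Dwork, Rothblum, and Vadhan. 2010. Boosting and differential privacy. *FOCS*.
- Edmonds, Nikolov, and Ullman. 2020. The power of factorization mechanisms in local and central differential privacy. *STOC*.
- Feldman and Ghazi. 2017. On the power of learning from $k$-wise queries. *ITCS*.
- Gao, Lowy, Zhou, and Wright. 2024. Private heterogeneous federated learning without a trusted server revisited. arXiv:2407.09690.
- Ghazi, Guzmán, Kamath, Knop, Kumar, Manurangsi, and Sachdeva. 2025. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809.
- Hardt, Ligett, and McSherry. 2012. A simple and practical algorithm for differentially private data release. *NeurIPS*.
- Jayram. 2009. Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*.
- Kasiviswanathan, Lee, Nissim, Raskhodnikova, and Smith. 2011. What can we learn privately? *SIAM Journal on Computing* 40.
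- Muthukrishnan and Nikolov. 2012. Optimal private halfspace counting via discrepancy. *STOC*.
- Ng, Berrett, and Yu. 2026. Federated differential privacy with batch contamination. arXiv:2611.23551.
- Nikolov. 2015. An improved private mechanism for small databases. arXiv:1505.00244.
- Nikolov, Talwar, and Zhang. 2013. The geometry of differential privacy: The sparse and approximate cases. *STOC*.
- Sion. 1958. On general minimax theorems. *Pacific Journal of Mathematics* 8.

## A Proofs of the Upper Bound

We use Sion's minimax theorem in the following form. For a continuous concave-convex function on a product of convex sets, one of which is compact, the supremum and infimum may be exchanged.

### A.1 Proof of Lemma 1

Fix $P$. Since $\Lambda(P)<\lambda$, some $G$ has $\gamma_2(G)\le\lambda b\sqrt K$ and $\omega_P(f-g_f)<\lambda$ for all $f$.

The quantity $\inf_h\{\|h\|_{P,s}-(Q-P)h\}$ is zero for $Q\in\mathcal N_s(P)$ and $-\infty$ for other laws. Minimax over the simplex therefore gives
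$$\omega_P(\varphi)=\inf_h\bigl\{\max(\varphi-h)-P(\varphi-h)+\|h\|_{P,s}\bigr\}.$$
For $\varphi=f-g_f$, choose $h_f$ with value below $\lambda$. Put $c_f=\max(\varphi-h_f)$ and $e_f=c_f+h_f-\varphi\ge0$. Then $Pe_f+\|h_f\|_{P,s}\le\lambda$, so (2) holds. Since $\sqrt{Ph_f^2/s}\le\lambda$,
$$P\Bigl(e_f+\frac{h_f^2}{\lambda s}\Bigr)\le Pe_f+\sqrt{Ph_f^2/s}\le\lambda .$$

The decompositions satisfying (2) form a convex set that does not depend on $P$. The $P$-mean of the left side of (3) is linear in $P$ and convex on that set. We have shown that its infimum is at most $\lambda$ for each $P$. By minimax, one decomposition makes it at most $2\lambda$ for all $P$, including point masses. ∎

### A.2 Proof of Lemma 2

If $b\le1$, output $u_h=B$.

Otherwise we use Theorem 3.1 of Ghazi et al. (2025). Take $J'$ Boolean queries, $\varepsilon'\le1$, $\delta',\beta\in(0,1)$, and $\zeta\in(0,1/2)$. That theorem gives an $(\varepsilon',\delta')$-DP mechanism whose estimates $\hat q$ of the empirical means $q$ all satisfy, with probability at least $1-\beta$,
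$$|\hat q-q|\le\zeta q+\xi,\qquad\xi=\frac{\operatorname{polylog}\bigl(nJ'|\mathcal X|/(\zeta\varepsilon'\delta'\beta)\bigr)}{\zeta\varepsilon'n}.$$
On this event, the observable interval $[(\hat q-\xi)/(1+\zeta),(\hat q+\xi)/(1-\zeta)]$ contains $q$ and has length at most $C(\zeta q+\xi)$.

Let $p=\lceil\log_2b\rceil+1$. Binary expansion of the positive and negative parts of $h$ gives
$$\Bigl|h-B\sum_{j=1}^p2^{-j}(\chi^+_{h,j}-\chi^-_{h,j})\Bigr|\le B/b,$$
where the $\chi^\pm_{h,j}$ are Boolean and $B^24^{-j}\chi^\pm_{h,j}\le h^2$.

For each $j$, run the mechanism on all the $\chi^\pm_{h,j}$ with $\zeta=2^{-j-1}$, using a $1/p$ share of the privacy and failure budgets. After scaling by $B2^{-j}$, each interval has length at most
$$CB4^{-j}\widehat P\chi^\pm_{h,j}+LB/b\le C\widehat Ph^2/B+LB/b .$$
Add the $2p$ signed intervals, widen by $B/b$, and output the upper endpoint. ∎

### A.3 Proof of Theorem 3(a)

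The number of active pairs at least halves in each round, so there are at most $T$ rounds. Given the history, a record affects only its own client's two releases in a round. Adaptive composition gives privacy.

Condition on the data, and let $\widehat Q$ be the pooled empirical law. A client's mean of $\Phi$ has sensitivity $2/n$, so its noise has coordinate standard deviation at most $L/b$. The averaged noise in direction $v_f$ has standard deviation at most $L\|v_f\|/(b\sqrt K)\le L\lambda$. Combine this with Lemma 2 and a union bound. With probability at least $1-\alpha/2$, in every round and for every active $f$,
$$0\le U_f-\widehat Qf\le L\Bigl(\lambda+\widehat Q\bigl(e_f+h_f^2/(\lambda s)\bigr)\Bigr).$$

By (3), the average interval length in each round is at most $L\lambda$. Each interval in the shorter half has at most twice the average length. Finally, Hoeffding's inequality for the $nK$ independent records shows that step 5 covers every $|\widehat Qf-Q^\star f|$ with probability at least $1-\alpha/2$. ∎

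## B Proofs of the Lower Bound

### B.1 Frozen supports

Let $R$ be the least odd integer above $C_0\log N$, for a large constant $C_0$. Put
$$M=8bR,\qquad S=\lceil M\rceil,\qquad\eta=M/S\le1,\qquad\delta_0=N^{-C_1}.$$
Then $s\le S\le9Rs$. The numbers $S$, $K$, and $1/\eta$ are at most fixed powers of $N\ge2$. We choose $C_1$ so large that $\delta_0$ times each polynomial in them that occurs below is a small constant. We then choose the exponent in $\delta\le N^{-C}$ so that $2nR\delta\le\delta_0$.

Give client $k$ a support $X_k\in\mathcal X^S$, and let $P_k$ be its empirical law. Index all $SK$ support points by $i$, and write $i\in k$ for those of client $k$. The target is then $\bar Xf=(SK)^{-1}\sum_if(X_i)$. Call a protocol on the inputs $X_1,\dots,X_K$ *admissible* if it is $(\eta/2,2\delta_0)$-DP in each support point.

**Lemma 8 (Support privacy).** Running at most $R$ copies of a private protocol, on fresh draws from the $P_k$, is $(\eta/4,\delta_0)$-DP in each support point.

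*Proof.* Changing a support point changes the laws of at most $nR$ independent records, each by at most $1/S$ in total variation. Change these laws one at a time.

Let $\pi(x)$ be the probability of a fixed transcript event when the current record equals $x$. Privacy gives $\operatorname{osc}\pi\le2\varepsilon\min\pi+\delta$. So one change takes a probability $\pi_0$ to at most $(1+2\varepsilon/S)\pi_0+\delta/S$. All the changes together give at most $e^{2bR/S}(\pi_0+nR\delta)\le e^{\eta/4}\pi_0+\delta_0$. ∎

We use two further facts. First, grouping message densities by speaker shows that the transcript has a density
$$p(y\mid X)=\prod_kq_k(y,X_k)\tag{5}$$
with respect to a fixed measure. The product form survives averaging over independent client inputs.

Second, let $p,p'$ be $(\eta/2,2\delta_0)$-indistinguishable densities. Let $Z$ equal $p'/p-1$ clipped to $[-\eta,\eta]$ wherever $p>0$. Since $e^{\eta/2}\le1+\eta$ and $e^{-\eta/2}\ge1-\eta$, each clipped tail contributes at most $2\delta_0$. Hence
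$$\int|p'-p-pZ|\le4\delta_0.\tag{6}$$

### B.2 A linear perturbation that no protocol detects

**Lemma 9 (Linear perturbation).** There is a constant $c_1>0$ with the following property. For each admissible protocol and law $P$ there is a feature map $\Phi$ such that, for every $Q\in\mathcal N_s(P)$ and
$$\theta=\frac{c_1}{R^2\bigl(1+b\sqrt K\,\|(Q-P)\Phi\|\bigr)},$$
some law $\mu$ on $\mathcal X^S$ satisfies both statements below.

(i) The transcript laws for independent supports $X_k\sim\mu$ and for independent supports $X_k\sim P^{\otimes S}$ are within $1/10$ in total variation.

(ii) For independent $X_k\sim\mu$ and every $h$,
$$\mathbb E\bigl(\bar Xh-Ph-\theta(Q-P)h\bigr)^2\le C\Bigl(\frac{\operatorname{Var}_Ph}{SK}+\frac{(\operatorname{osc}h)^2}{S^2K}\Bigr).$$

*Proof.* **Construction.** Put $Q'=P+(s/S)(Q-P)$, which lies in $\mathcal N_S(P)$. Put $t=\theta S/s\le9c_1/R$, so that $t(Q'-P)=\theta(Q-P)$. Consider the signed measure of total mass one
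$$\mu^\circ=P^{\otimes S}+t\sum_{i=1}^SP^{\otimes(i-1)}\otimes(Q'-P)\otimes P^{\otimes(S-i)} .$$

Let $z=\min\{Q'/P-1,1\}$, with $z=1$ where $P=0$. Let $\kappa=\sum_x(Q'(x)-2P(x))_+$. Then $|z|\le1$, $Pz=-\kappa$, and $(Q'-P)z=Pz^2+\kappa$. Testing membership in $\mathcal N_S(P)$ with $z$ gives
$$Pz^2+\kappa\le\sqrt{Pz^2/S}+1/S\le Pz^2/2+3/(2S).$$
So under $P^{\otimes S}$, the sum $\sum_iz(X_i)$ has mean at least $-3/2$ and variance at most $3$.

Since $Q'-P\ge zP$, we have $\mu^\circ\ge(1+t\sum_iz(X_i))P^{\otimes S}$. By Bernstein's inequality, the negative part of $\mu^\circ$ has mass at most $Se^{-c/t}$. This is at most $\delta_0/2$ when $c_1$ is small. Let $\mu$ be the normalized positive part. Then $\|\mu-\mu^\circ\|_1\le\delta_0$.

**Moments.** Center $h$ so that $Ph=0$, and put $B=\|h\|_\infty\le\operatorname{osc}h$ and $H=\sum_{i=1}^Sh(X_i)$. Cross terms vanish under $\mu^\circ$, so
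$$\mu^\circ H=S\theta(Q-P)h,\qquad\mu^\circ H^2=S\,Ph^2+tS(Q'-P)h^2 .$$
Moreover, $(Q'-P)h^2\le\|h^2\|_{P,S}\le Ph^2+2B^2/S$. Passing to $\mu$ changes the two moments by at most $\delta_0SB$ and $\delta_0S^2B^2$. Independence of the clients gives (ii).

**One client.** Let $p_\varnothing$ be the transcript density when all support points are drawn from $P$. Let $p_{i,x}$ be the density when point $i$ is instead set to $x$. These densities are $(\eta/2,2\delta_0)$-indistinguishable. Let $Z_{i,x}$ be their clipped ratio from (6), and define
$$\Phi_k(x)=\sum_{i\in k}Z_{i,x}\in L^2(p_\varnothing),\qquad\Phi=(\Phi_1,\dots,\Phi_K)/(M\sqrt K).$$
Since $|\Phi_k(x)|\le S\eta=M$, this is a feature map. It does not depend on $Q$.

For $E\subseteq[K]$, let $p_E$ be the transcript density when exactly the clients in $E$ use $\mu$. The form of $\mu^\circ$ and (6) give
$$\bigl\|p_{\{k\}}-p_\varnothing(1+\xi_k)\bigr\|_1\le CS\delta_0,\qquad\xi_k=\theta(Q-P)\Phi_k .$$
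Replacing $1+\xi_k$ by its positive part does not increase this error. Now use $(\sqrt u-\sqrt v)^2\le|u-v|$ and $|\sqrt{(1+\xi)_+}-1|\le|\xi|$. They give
$$\sum_k\bigl\|\sqrt{p_{\{k\}}}-\sqrt{p_\varnothing}\bigr\|_2^2\le2\theta^2M^2K\|(Q-P)\Phi\|^2+CKS\delta_0\le128c_1^2+CKS\delta_0.\tag{7}$$

**All clients.** This step is Jayram's argument. For disjoint $E,E'$, the product form gives $p_Ep_{E'}=p_\varnothing p_{E\cup E'}$. Hence
$$\|\sqrt{p_E}-\sqrt{p_{E'}}\|_2=\|\sqrt{p_{E\cup E'}}-\sqrt{p_\varnothing}\|_2 .$$
Any Hilbert space vectors satisfy $\sum_{1\le i<j\le r}\|u_i-u_j\|^2\le r\sum_{i=1}^r\|u_i-u_0\|^2$. For even $r$, a random perfect matching contains each pair with probability $1/(r-1)$. So $r$ disjoint blocks of clients can be merged in pairs while multiplying $\sum_E\|\sqrt{p_E}-\sqrt{p_\varnothing}\|_2^2$ by at most $r/(r-1)$.

Start from singletons, padded with empty blocks to a power of two, and merge repeatedly. The total factor is below $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. By (7), $\|\sqrt{p_{[K]}}-\sqrt{p_\varnothing}\|_2\le1/10$ for small $c_1$. This distance bounds total variation, which proves (i). ∎

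### B.3 Removing the randomness of the supports

Random supports make the target fluctuate by about $D/\sqrt{SK}$, which may exceed the width under study. The next lemma shows that the excess comes from a part of $f$ with a cheap factorization.

**Lemma 10 (Linear part of an accurate protocol).** Suppose an admissible protocol has estimates $\hat f\in[\min f,\max f]$ with $\mathbb E[(\hat f-\bar Xf)^2\mid X]\le4W^2$ for all $X$ and $f$. Suppose also that $D\le CW\sqrt{nK}$. For every $P$ there are a feature map $\Phi^0$ and vectors $v^0_f$ such that $h_f=f-\langle v_f^0,\Phi^0\rangle$ satisfies
$$\|v_f^0\|\le CWM\sqrt K,\qquad\operatorname{Var}_Ph_f\le CW^2SK,\qquad\operatorname{osc}h_f\le CWS\sqrt K .$$

*Proof.* Draw all support points independently from $P$, and let $Y$ be the transcript. Let $X^{i,x}$ be $X$ with point $i$ set to $x$. For $i\in k$, let $Z_{i,x}$ be
$$q_k(Y,X_k^{i,x})/q_k(Y,X_k)-1$$
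clipped to $[-\eta,\eta]$, with value zero if the denominator vanishes.

Fix $X$, $x$, and points $i,j$ of different clients. Write $p_0=p(\cdot\mid X)$ and $p_j=p(\cdot\mid X^{j,x})$. By (5), $Z_{i,x}$ is the clipped ratio for changing point $i$ whether or not point $j$ has been changed. Thus (6) gives
$$\Bigl|\int Z_{i,x}\,p_0\Bigr|\le4\delta_0,\qquad\Bigl|\int Z_{i,x}\,p_j\Bigr|\le4\delta_0 .$$
Also by (6), $\int Z_{i,x}Z_{j,x}\,p_0$ is within $4\delta_0$ of $\int Z_{i,x}(p_j-p_0)$. Its absolute value is therefore at most $12\delta_0$. It follows that
$$\mathbb E\Bigl(\sum_iZ_{i,x}\Bigr)^2\le KM^2+12S^2K^2\delta_0\le2KM^2 .$$
So $\Phi^0(x)=\sum_iZ_{i,x}/(M\sqrt{2K})$ is a feature map into $L^2(X,Y)$.

Let $V=\hat f-\bar Xf$ and $v_f^0=M\sqrt{2K}\,V$. This gives the first bound. Put $\psi_i(x)=\mathbb E[V\mid X_i=x]-\mathbb EV$, where conditioning means setting point $i$ to $x$.

Now generate $Y$ from $X^{i,x}$ but keep the original $\bar Xf$ in $V$. This changes the mean of $V$ by exactly $\psi_i(x)+(f(x)-Pf)/(SK)$. By (6) and $|V|\le D$, the change also equals $\mathbb E[VZ_{i,x}]$ up to $4\delta_0D$. Summing over $i$ gives
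$$\Bigl|h_f(x)-Pf+\sum_i\psi_i(x)\Bigr|\le4SK\delta_0D\le W .$$
The variables $\psi_i(X_i)$ are projections of $V$ onto mutually orthogonal subspaces, so $\sum_iP\psi_i^2\le4W^2$. Cauchy–Schwarz gives $P(\sum_i\psi_i)^2\le4SKW^2$, and the variance bound follows.

Finally, apply the first two bounds to the uniform law on a maximizer and a minimizer of $f$. They give $\operatorname{osc}f\le CW(M\sqrt K+\sqrt{SK})\le CWS\sqrt K$. For the original $P$, the third bound now follows from $\operatorname{osc}h_f\le\operatorname{osc}f+2\|v_f^0\|$. ∎

### B.4 Proof of Theorem 3(b)

We need one more use of minimax. For a feature map $\Phi$ and $\lambda\ge0$,
$$\min_{\|v\|\le\lambda b\sqrt K}\omega_P\bigl(\varphi-\langle v,\Phi\rangle\bigr)=\max_{Q\in\mathcal N_s(P)}\Bigl\{(Q-P)\varphi-\lambda b\sqrt K\,\|(Q-P)\Phi\|\Bigr\}.\tag{8}$$

Suppose a private protocol has half-width $W$. Give all clients a common law on the maximizer and minimizer of a function with oscillation $D$. The usual two-point argument, with masses $1/2\pm c/\sqrt{nK}$, gives
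$$W\ge cD/\sqrt{nK}.\tag{9}$$

Run $R$ copies of the protocol on frozen supports. Let $\hat f$ be the median of the interval midpoints, clipped to the range of $f$. It misses $\bar Xf$ by more than $W$ with probability at most $e^{-R/18}$. By (9) and the choice of $C_0$, its mean squared error is at most $4W^2$ for every $X$. Fix $P$ and apply Lemmas 8 and 10.

Let each client also publish $\sum_{i\in k}\Phi^0(X_i)$ through the $(\eta/4,\delta_0)$ Gaussian mechanism. The noise has coordinate standard deviation at most $C\sqrt R/\eta$, and the enlarged protocol is admissible. Subtract from $\hat f$ the inner product of $v_f^0$ with the sum of these releases, divided by $SK$. The resulting statistic $\hat h_f$ satisfies, for every $X$,
$$\mathbb E[(\hat h_f-\bar Xh_f)^2\mid X]\le4W^2+\frac{CR\|v_f^0\|^2}{\eta^2S^2K}\le CRW^2 .$$

Apply Lemma 9 to the enlarged protocol, and take any $Q\in\mathcal N_s(P)$. By Lemma 10 and part (ii), $\hat h_f$ has mean squared deviation at most $CRW^2$ from $Ph_f+\theta(Q-P)h_f$ under the perturbed supports. Under the unperturbed supports, the same bound holds about $Ph_f$. Part (i) and Chebyshev's inequality force $\theta(Q-P)h_f\le C\sqrt R\,W$. That is,
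$$(Q-P)h_f\le\lambda\bigl(1+b\sqrt K\,\|(Q-P)\Phi\|\bigr),\qquad\lambda=CR^{5/2}W .$$

By (8), there are $v_f$ with $\|v_f\|\le\lambda b\sqrt K$ and $\omega_P(h_f-\langle v_f,\Phi\rangle)\le\lambda$. Take $g_f=\langle v_f^0,\Phi^0\rangle+\langle v_f,\Phi\rangle$ in (1). The triangle inequality for $\gamma_2$ gives
$$\Lambda(P)\le CRW+2\lambda\le CR^{5/2}W .$$
This holds for every $P$. Together with (9), it proves the claim. ∎

## C Proofs of the Remaining Results

### C.1 Proof of Theorem 4

**Upper bound.** Run Fed-FR twice, with half the privacy and failure budgets each time. The first run uses the scores and bounds every $a_A$. The second first moves records with $\ell=0$ to the bottom bin, so it bounds every $\mathbb E[\ell A]$. Output a gate whose bounds prove $d_A\le0$ and $a_A\ge a_{\min}$, if there is one. This rule is valid and resolves four times the half-width.

**Lower bound.** Put $\rho=\min\{r_\star,1-r_\star\}$ and $\Delta=c_1\rho^2\Lambda/(32R^2)$. Taking $G=0$ shows that $\Lambda\le1$, so $\Delta\le\rho/8$. Suppose a valid private protocol resolves $\Delta$. By Lemma 8, it is admissible when run on frozen supports of labeled records.

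Choose a score law $P$ with $\Lambda(P)>\Lambda/2$. Let $\top$ be the top bin, and set
$$P^0=\tfrac12P\otimes\operatorname{Bern}(r_\star)+\tfrac12\delta_\top\otimes\operatorname{Bern}(r_\star+4\Delta).$$
Every gate has contrast $2\Delta$ under $P^0$. Draw the supports from $P^0$. By (4) and Hoeffding's inequality, all gates have positive contrast on the realized mixture with probability at least $0.95$. So the protocol outputs a gate with probability at most $0.15$.

Let $\Phi$ be the feature map of Lemma 9 at $P^0$, and put $\bar\Phi=(\Phi(\cdot,0),\Phi(\cdot,1))/\sqrt2$. There are $f=\pm A$ and $Q\in\mathcal N_s(P)$ with
$$(Q-P)f>\tfrac\Lambda4\bigl(1+b\sqrt K\,\|(Q-P)\bar\Phi\|\bigr).$$
Otherwise (8) would give $\Lambda(P)\le\Lambda/2$.

Take $\ell=0$ if $f=A$ and $\ell=1$ if $f=-A$. Define
$$Q^1=P^0+(\rho/2)(Q-P)\otimes\delta_\ell .$$
Since $P^0\ge(\rho/2)P\otimes\delta_\ell$, this is a law in $\mathcal N_s(P^0)$. It satisfies $\|(Q^1-P^0)\Phi\|\le\|(Q-P)\bar\Phi\|$, and it lowers the contrast of $A$ by at least $(\rho^2/2)(Q-P)f$.

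With $\theta$ from Lemma 9, the law $P^0+\theta(Q^1-P^0)$ therefore gives $A$ contrast at most $2\Delta-4\Delta=-2\Delta$. It gives $A$ acceptance at least $1/2$. By part (ii), (4), and Chebyshev's inequality, the perturbed supports give $A$ margin $\Delta$ with probability at least $0.95$. The protocol then outputs a gate with probability above $0.6$. This contradicts part (i). ∎

### C.2 Proof of Proposition 5

**Upper bound.** Run Fed-FR within each weight class, using weighted averages. The normalized weights in class $j$ have squared sum at most $2/K_j$, so the proof in A.3 applies. The class contributes half-width at most $L2^{-j}K_j\Psi(K_j)$.

Classes with $2^{-j}<(nK)^{-3}$ can instead be bounded by the range of $f$. Their total contribution is at most $Dn^{-3}K^{-2}$. This is at most $\Psi_w$, because some weight is at least $1/K$. Only $O(\log N)$ other classes remain.

**Lower bound.** Fix a class and a point $x_0$. Give all clients outside the class the law $\delta_{x_0}$. Let client $k$ in the class keep each record with probability $2^{-j-1}/w_k$, and otherwise replace it by $x_0$. This preserves privacy. The target becomes a known constant plus $2^{-j-1}K_j$ times the equal-weight target of the class. Now apply Theorem 3(b).

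**Monitoring.** Run the protocol on disjoint batches of sizes $2^e$, for $e\ge0$, with failure budgets $\alpha/((e+1)(e+2))$. Each record enters one run. After $n$ records per client, the last completed batch has size at least $n/4$.

Dividing $n$ by at most four multiplies $\Psi$ by at most four. For the residual term, this holds because $Q\in\mathcal N_{s'}(P)$ with $s/4\le s'\le s$ implies $P+(Q-P)/4\in\mathcal N_s(P)$. ∎

### C.3 Proof of Corollary 6

We first record a way to bound $\Lambda$ below. Suppose a random gate $f$ comes with a law $Q_f\in\mathcal N_s(P)$ such that $(Q_f-P)f\ge\sigma$. Suppose also that $\mathbb E\|(Q_f-P)\Phi\|\le\kappa$ for every feature map. Then every $G$ has $\max_f\omega_P(f-g_f)\ge(\sigma-\kappa\gamma_2(G))_+$. Hence
$$\Lambda\ge\sigma\min\bigl\{1,\ 1/(\kappa b\sqrt K)\bigr\}.\tag{10}$$

For $\tau\in(0,1]$, put
$$E_1(\tau)=\frac{\tau^{-(d-1)/2}}{b\sqrt K},\qquad E_2(\tau)=\min\{\tau,\sqrt{\tau/b}\}.$$
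Let $\tau_*=(bK)^{-1/d}$ if $K\le b^{d-1}$, and $\tau_*=(b^2K)^{-1/(d+1)}$ otherwise. Then $E_1(\tau_*)=E_2(\tau_*)=\Gamma_d$. Constants in this proof may depend on $d$.

**Upper bound.** Constant functions do not affect $\omega_P$, so we treat $-A$ as the complementary halfspace. Shift the hyperplanes slightly so that they avoid $\mathcal X$ without changing any gate.

We use the hierarchical cuttings of Chazelle (1993). For any finite collection of hyperplanes, there are nested simplicial subdivisions of $\mathbb R^d$ and a constant $\varrho>1$ with these properties:

- Each cell has $O(1)$ children.
- Level $i$ has $O(\varrho^{id})$ cells.
- The interior of each level-$i$ cell is crossed by at most a $\varrho^{-i}$ fraction of the hyperplanes.

Stop when $\varrho^{-i}\le\tau$ or no cell is crossed. Assign each point of $\mathcal X$ to one chain of closed cells. The indicator vector of this chain has $O(\log(2/\tau))$ nonzero entries.

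Let $g_f$ indicate the last-level cells whose interiors meet the halfspace $f$. Then $g_f-f\in\{0,1\}$. For any $P$, the average of $P(g_f-f)$ over gates is at most $\tau$.

Unless it is constant, $g_f$ is a sum of indicators of cells whose parents are crossed. On average over gates, the number of summands is at most $C\sum_i\varrho^{i(d-1)}\le C\tau^{-(d-1)}\log(2/\tau)$.

By Markov's inequality, at least half the gates satisfy both bounds within a factor of four. Repeat on the other gates and concatenate the $O(\log J)$ indicator vectors. At $\tau=\tau_*$, this gives $\gamma_2(G)\le CL\tau^{-(d-1)/2}$ and
$$\omega_P(f-g_f)\le\min\bigl\{4\tau,\ \sqrt{4\tau/b}+1/b\bigr\}\le CE_2(\tau).$$
Hence $\Lambda\le CL\Gamma_d$.

**Lower bound.** We begin with the standard Gaussian law $P$ and discretize afterward. Choose a smooth odd $\psi$ supported in $[-1,1]$ with
$$|\psi|\le1/2,\qquad\int_0^1\psi>0,\qquad|\hat\psi(\xi)|^2\le C|\xi|^{d-1}.$$
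A suitable multiple of the $(2d+1)$st derivative of an even bump works, provided its $2d$th derivative is nonzero at the origin.

Draw $\nu$ uniformly from the nonnegative part of the unit sphere and $t$ uniformly from $[0,1]$. Put $\beta=\min\{1,(b\tau)^{-1/2}\}$ and
$$f(u)=\mathbf 1\{\langle\nu,u\rangle\ge t\},\qquad z(u)=\beta\,\psi\Bigl(\frac{\langle\nu,u\rangle-t}\tau\Bigr),\qquad Q_f=(1+z-Pz)P .$$
We have $|z|\le1/2$ and $Pz^2\le\beta^2\tau\le1/b$, so $Q_f\in\mathcal N_s(P)$. Let $\phi$ be the standard normal density. Oddness of $\psi$ gives
$$(Q_f-P)f=\beta\tau\Bigl(\phi(t)\int_0^1\psi+O(\tau)\Bigr).$$
This is at least $c\beta\tau=cE_2(\tau)$ when $\tau$ is at most a constant $\tau_0\le1$.

For a feature map $\Phi$, let $H$ be $\Phi-P\Phi$ times the density of $P$. Then $\|H\|_{L^2}\le C$ and $(Q_f-P)\Phi=\int zH$. Plancherel's theorem in $t$, followed by polar coordinates, gives
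$$\mathbb E\|(Q_f-P)\Phi\|^2\le C\beta^2\tau^2\iint\|\hat H(\xi\nu)\|^2|\hat\psi(\tau\xi)|^2\,d\xi\,d\nu\le C\beta^2\tau^{d+1}.$$

Now round $(\nu,t)$ to a net of mesh $\tau^{d+2}$. This changes $z$ by $O(\beta\tau^{d+1})$ in $L^1(P)$, so the last bound persists. Next replace every score vector by one representative of its acceptance pattern. Functions on the representatives pull back to $\mathbb R^d$, so all the bounds pass to this finite alphabet.

The numbers of gates and patterns are polynomial in $1/\tau$. Points far along $\pm(1,\dots,1)$ supply the top and bottom bins. By (10), $\Lambda\ge c\min\{E_1(\tau),E_2(\tau)\}$. Taking $\tau=\tau_0\tau_*$ finishes the proof. ∎

### C.4 Proof of Corollary 7

(a) Let $P$ be uniform. For a uniformly random nontrivial character $\chi$, take $f=(1+\chi)/2$ and $Q_f=(1+\chi/\sqrt b)P\in\mathcal N_s(P)$. Then $\sigma=1/(2\sqrt b)$, and Parseval's identity gives $\kappa=(b(2^p-1))^{-1/2}$. The assumption on $K$ says that $\kappa b\sqrt K\le1$. So (10) gives $\Lambda\ge1/(2\sqrt b)$, and Theorem 3(b) applies.

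(b) We run multiplicative weights as in Hardt et al. (2012), with a fresh client at each step. Let $Q$ be the common law and let $q_1$ be uniform. For $k=1,\dots,n$, client $k$ selects $f_k\in\mathcal F$ by the $\varepsilon$-DP exponential mechanism with score $(\widehat P_k-q_k)f$. The server sets $q_{k+1}\propto q_k\exp(\sqrt{p/n}\,f_k)$. Each client speaks once, so the protocol is $(\varepsilon,0)$-private.

By Hoeffding's inequality and the accuracy of the exponential mechanism, with probability at least $1-\alpha$ every step satisfies
$$\max_f(Q-q_k)f\le(Q-q_k)f_k+C\bigl(\sqrt{p'/n}+p'/b\bigr).$$
The regret bound for exponential weights gives $\sum_k(Q-q_k)f_k\le C\sqrt{np}$. Averaging over $k$ shows that $n^{-1}\sum_kq_k$ estimates every $Qf$ within the stated half-width. ∎
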